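\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{assumption}{Assumption (A)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hth}{\widehat{\theta}}

\begin{document}

\title{\bf Design-adaptive oracle inequalities in generalized linear models with the optimal power of the variance ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider sparse, possibly misspecified, generalized linear models (GLM) with a fixed design of rank $r$ and $p$ predictors. The Kullback-Leibler oracle inequality of Abramovich and Grinshtein has leading constant $4/3$. For models of size $k$ its remainder is of order $\kappa\min(k\ln(ep/k),r)$, where $\kappa$ is the ratio of the upper and lower bounds on the variance. Under the same assumption we obtain leading constant $1+\varepsilon$ and a remainder of order $\sqrt\kappa\ln^2(e\kappa)\,d_k$, in expectation and in deviation. The dimension $d_k$ never exceeds $5\min(k\ln(ep/k),r)$. For a fixed family it is the order of the minimax risk for every design, however collinear. We show that $\sqrt\kappa$ cannot be reduced, and that no estimator of the form $X\widehat\beta$ can improve on $\kappa$.
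\end{abstract}

\section{Introduction}
An oracle inequality bounds the risk of an estimator by the best trade-off between the approximation error of a model and a remainder that reflects its complexity. For Gaussian regression with many predictors the remainder for models of size $k$ is of order $\min(k\ln(ep/k),r)$; see Birg\'e \& Massart (2001) and Rigollet \& Tsybakov (2011).

In GLM the variance depends on the mean, and the known Kullback-Leibler bounds for general exponential families depend on its range (van de Geer, 2008; Rigollet, 2012). Abramovich \& Grinshtein (2016), hereafter AG, proved an oracle inequality for the penalized maximum likelihood estimator whose remainder is the Gaussian one multiplied by the variance ratio $\kappa$. Their result leaves two gaps. First, they establish optimality of the rate only for weakly collinear designs, which forces $p=O(n)$. The multicollinear case is set aside in their Remark 2. Second, they have no lower bound that grows with $\kappa$, which can be very large.

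Other work bears on each gap. Since Le Cam (1973), minimax rates have been described by local entropy. Prasadan \& Neykov (2024) did so for star-shaped sets in the Gaussian model, and Li, Yi \& Neykov (2025) for bounded star-shaped sets in exponential families. The latter result concerns one known set containing the true parameter, with constants that depend on the family. Birg\'e (2006) and Chen (2022) gave model selection bounds that need no curvature constants, but for Hellinger-type losses and with large leading constants. For binary responses, predictors outside the logistic model are known to have a much better dependence on curvature than those inside it (Hazan, Koren \& Levy, 2014; Foster {\em et al.}, 2018; Mourtada \& Ga\"iffas, 2022; Qian, Rakhlin \& Zhivotovskiy, 2024). Those results concern online or random-design prediction and use the fact that a mixture of Bernoulli laws is a Bernoulli law. A general exponential family has no such property.

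We address both gaps with one estimator. Its oracle inequality holds in the full setting of AG, has a leading constant arbitrarily close to one, and replaces $\kappa$ by $\sqrt\kappa\ln^2(e\kappa)$. It also replaces the count of models by a dimension that gives the minimax rate for the design at hand. Lower bounds show that the dimension and the exponent $1/2$ are both optimal.

Section 2 defines the estimator. Section 3 presents the upper and lower bounds and the example of logistic regression. Section 4 treats structural constraints and aggregation. The proofs are in the Appendix.

\section{Estimation procedure for GLM}
\subsection{Notation and preliminaries}
Let $Y_1,\ldots,Y_n$ be independent, where $Y_i$ has the density
$$
f_{\theta_i}(y)=\exp\left\{\frac{y\theta_i-b(\theta_i)}{a}+c(y,a)\right\}
$$
of a natural exponential family. We use the assumption of AG.

\begin{assumption}
All $\theta_i$ lie in a closed, possibly infinite, interval $\Theta$. There are constants $0<\mathcal L\le\mathcal U<\infty$ such that $b''\le\mathcal U$ on $\RR$ and $b''\ge\mathcal L$ on $\Theta$.
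\end{assumption}

Put $\kappa=\mathcal U/\mathcal L$. Replacing $\theta_i$ by $\theta_i\sqrt{\mathcal U/a}$ and $Y_i$ by $Y_i/\sqrt{a\mathcal U}$ changes neither the divergences nor the sparsity. We therefore assume throughout that
$$
a=1,\qquad b''\le1\ \text{ on }\RR,\qquad b''\ge1/\kappa\ \text{ on }\Theta .
$$
With $|\Theta|$ denoting the length of $\Theta$ in these units, define
$$
\omega=\min(\sqrt\kappa,\;1+|\Theta|).
$$
The Kullback-Leibler divergences for one observation and for the sample are
$$
K(x,x')=b(x')-b(x)-b'(x)(x'-x),\qquad KL(\theta,t)=\sum_{i=1}^nK(\theta_i,t_i).
$$
The log-likelihood is $\ell(t)=\sum_i\{Y_it_i-b(t_i)\}$.

Let $X$ be an $n\times p$ design matrix of rank $r\ge1$. For $0\le k\le r$ let
$$
T_k=\{X\beta:\|\beta\|_0\le k\}\cap\Theta^n,\qquad KL(\theta,T_k)=\inf_{t\in T_k}KL(\theta,t),
$$
and suppose that $T_r$ is nonempty. We put no other condition on $X$, and the true $\theta\in\Theta^n$ need not have the form $X\beta$.

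\subsection{Dimension of the sparse models}
A set is $\sigma$-separated if the Euclidean distances between its points are at least $\sigma$. Define $d_k$ as the smallest positive integer $d$ with the following property:
\begin{quote}
for every $\sigma\ge\sqrt d$, a $\sigma$-separated subset of $T_k$ that lies in a ball of radius $4\sigma$ has at most $e^d$ points.
\end{quote}
This is a version of the metric dimension of Le Cam (1973) and Birg\'e (2006). It is nondecreasing in $k$. By comparison of volumes, a subspace of dimension $k$ contains at most $9^k$ such points. Hence, for $k\ge1$,
\begin{equation}\label{dim}
d_k\le1+\min\left\{\ln\binom pk+k\ln9,\;r\ln9\right\}\le5\min\left(k\ln\frac{ep}k,\;r\right).
\end{equation}

For each $k$ such that $k=r$ or $d_{k+1}>d_k$, fix a maximal $\sqrt{d_k}$-separated subset $S_k$ of $T_k$. Let $\cS$ be the union of these sets, and put $d(s)=\min\{d_k:s\in S_k\}$ for $s\in\cS$.

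\subsection{Sequential aggregation with clipping}
Fix $\varepsilon\in(0,1]$ and set $\gamma=\varepsilon/10$ and
$$
R=C_*\sqrt{\ln(e\kappa)},\quad \lambda=\frac{\gamma}{200\,\omega R^2},\quad \eta=\frac{\gamma\lambda}{18\kappa},\quad \alpha=\frac{\eta}{8\kappa},\quad J=3+\ln\frac1\alpha,
$$
where $C_*$ is a sufficiently large constant that depends only on $\varepsilon$.

The procedure uses the following distance on $\Theta$, which combines the natural and the mean parametrizations:
$$
\dist(x,x')=\kappa^{-1/2}|x-x'|+|b'(x)-b'(x')|.
$$
Let $I(z,v)=\{x\in\Theta:\dist(x,z)\le v\}$, and let $[x]_{z,v}$ be the point of this interval nearest to $x$. For a single observation $Y$, let $Z$ be the maximizer of $f_x(Y)$ over $x\in\Theta$, and put
$$
N_x=\max\{\dist(Z,x),\;|Y-b'(x)|\}.
$$

\medskip\noindent{\em The one-step rule.} Its input is an observation $Y$ and a discrete distribution $w$ of candidate values $t\in\Theta$. Its output is an estimate $\hth$ and positive factors $u(t)$. Let $m$ be the smallest median of $w$, and call $t$ {\em outlying} if $|t-m|>1$. Let $\pi$ be the $w$-probability of the outlying values, and define $\rho\in[0,\infty]$ by $\pi=e^{-\rho^2/64}$.

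If $\rho\le R$, the candidates disagree appreciably. We then clip them around $Z$:
\begin{equation}\label{rule1}
\hth=\int[t]_{Z,R}\,dw(t),\qquad u(t)=\left\{f_{[t]_{Z,3R}}(Y)\right\}^\lambda .
\end{equation}

If $\rho>R$, the candidates are nearly unanimous. Let $\bar t=[t]_{m,4R}$ and $\bar m=\int\bar t\,dw(t)$, and let $Y^*$ be $Y-b'(m)$ truncated to $[-5\rho,5\rho]$. Put
$$
u_0(t)=\exp\left\{\lambda\left[(\bar t-m)Y^*-K(m,\bar t)\right]\right\},\qquad
B=\frac{\min(N_m,\rho)^2}{256}\,{\bf 1}\{N_m>2R\},
$$
and
\begin{equation}\label{rule2}
\hth=[\bar m]_{Z,\rho},\qquad u(t)=u_0(t)\,e^{B\,{\bf 1}\{|t-m|>1\}}.
\end{equation}
When there is no truncation, $u_0(t)=(f_{\bar t}(Y)/f_m(Y))^\lambda$. The factor $e^B$ rewards all outlying candidates when the observation contradicts the majority.

\medskip\noindent{\em The estimator.} First compute a pilot estimate by penalized maximum likelihood:
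\begin{equation}\label{pilot}
\widehat s\in\arg\max_{s\in\cS}\{\eta\,\ell(s)-2J\,d(s)\}.
\end{equation}
The maximum exists because $\cS$ has finitely many points in every ball and $\ell$ is strongly concave on $\Theta^n$. Start from the distribution
$$
w_0(s)\propto e^{-\Gamma(\widehat s,s)},\qquad\text{where}\quad\Gamma(z,s)=\alpha\|s-z\|^2+J\,d(s).
$$
For $i=1,\ldots,n$, apply the one-step rule to $Y_i$ and to the law of $s_i$ under $w_{i-1}$. Denote its output by $\hth_i$ and $u_i$, and set $w_i(s)\propto w_{i-1}(s)u_i(s_i)$. The estimator is $\hth=(\hth_1,\ldots,\hth_n)\in\Theta^n$.

\medskip
Several ingredients are classical. Sequential reweighting is the progressive mixture method (Yang \& Barron, 1999; Catoni, 2004; Juditsky, Rigollet \& Tsybakov, 2008; Audibert, 2009). The analysis of the pilot follows Barron \& Cover (1991), and localized priors are due to Catoni (2007). Keeping an estimate close to its own observation is the limited translation idea of Efron \& Morris (1971). The new element is the rule (\ref{rule1})--(\ref{rule2}), which permits a learning rate $\lambda$ of order at least $\kappa^{-1/2}$, up to a logarithm, in every family satisfying Assumption (A).

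\section{Main results}
\subsection{General upper bound for the Kullback-Leibler risk}
\begin{theorem}\label{upper}
Let Assumption (A) hold and let $\varepsilon\in(0,1]$. There is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that for every design and every $\theta\in\Theta^n$,
\begin{equation}\label{oracle}
\E\,KL(\theta,\hth)\le\min_{0\le k\le r}\left\{(1+\varepsilon)\,KL(\theta,T_k)+C_\varepsilon\,\omega\ln^2(e\kappa)\,d_k\right\}.
\end{equation}
Moreover, for every $x>0$, with probability at least $1-e^{-x}$ the loss $KL(\theta,\hth)$ is at most the right-hand side of (\ref{oracle}) plus $C_\varepsilon\,\omega\ln(e\kappa)\,x$.
\end{theorem}

We compare this with Theorem 1 of AG. There the weights $L_k>0$ satisfy $\sum_{k<r}\binom pke^{-kL_k}+e^{-rL_r}\le S$. For a model of size $k\ge1$, the remainder is at least
$$
\tfrac83\kappa k(1+4L_k)+\tfrac{32}3\kappa S .
$$
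Since $kL_k\ge\ln\binom pk-S$ for $k<r$, it follows from (\ref{dim}) that this is at least $\kappa d_k/2$ for every admissible choice of weights. On the other hand, $\omega\ln^2(e\kappa)\le\sqrt\kappa\ln^2(e\kappa)=o(\kappa)$. Thus, already for $\varepsilon=1/3$, the bound (\ref{oracle}) implies their bound up to an absolute factor in the remainder. It is smaller in order when $\kappa$ is large, and also when the second inequality in (\ref{dim}) overstates $d_k$.

The latter gain can be large. Let $X_{ij}=z_j^{\,i-1}$ with distinct real $z_1,\ldots,z_p$ and $p\ge n$, so that any $n$ columns are independent. Then
$$
d_k\le Ck\ln(en)
$$
for all $p$, whereas $\min(k\ln(ep/k),r)=n$ for large $p$. Indeed, the coordinates of a point of $T_k$ are polynomials of degree at most $n$ in $2k$ real variables. A cube of side $8\sigma$ is cut into cells of diameter at most $\sigma/2$ by $q=O(n^{3/2})$ coordinate hyperplanes, and we may take $q\ge2k$. By Warren's theorem (see Goldberg \& Jerrum, 1995), $q$ such polynomials have at most $(4enq/k)^{2k}$ sign patterns. Each pattern accounts for at most one point of a $\sigma$-separated set in the cube.

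\subsection{Risk bounds for sparse models}
Let
$$
\cR_k=\inf_{\widetilde\theta}\sup_{\theta\in T_k}\E\,KL(\theta,\widetilde\theta)
$$
be the minimax risk over $T_k$, the infimum being over all estimators. Whatever its leading constant, an oracle inequality must have a remainder of at least $\cR_k$ at size $k$.

The first lower bound shows that $d_k$ is the correct complexity for each design. It is a local entropy bound of the kind proved by Li, Yi \& Neykov (2025), and we include its short proof.

\begin{theorem}\label{lowdesign}
Let Assumption (A) hold with $\Theta\supseteq[-\theta_0,\theta_0]$ for some $\theta_0>0$. There is an absolute constant $c>0$ such that, for every design and every $1\le k\le r$,
$$
\cR_k\ge c\,\min(1,\theta_0^2)\,d_k/\kappa .
$$
\end{theorem}

The next theorem concerns the dependence on $\kappa$. The families in both parts satisfy Assumption (A) with $\Theta=\RR$ and $\mathcal U/\mathcal L=\kappa$.

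\begin{theorem}\label{lowkappa}
There is an absolute constant $c>0$ with the following properties.
\begin{enumerate}
\item For every $\kappa\ge17$ and $1\le k\le p$, there are a family and a design with $p$ columns for which
$$
\cR_k\ge c\sqrt\kappa\;k\ln\frac{ep}k\ge\frac c5\sqrt\kappa\;d_k .
$$
\item For every $C\ge1$ and every sufficiently large $\kappa$, there are a family and a design with $n=2$ and $p=1$ for which every estimator of the form $X\widehat\beta$ satisfies
$$
\sup_{\theta\in\Theta^n}\left\{\E\,KL(\theta,X\widehat\beta)-C\,KL(\theta,T_1)\right\}\ge\frac{c\,\kappa}C .
$$
\end{enumerate}
\end{theorem}

By part 1, the exponent $1/2$ in Theorem \ref{upper} is optimal, even for a correctly specified model. By part 2, the factor $\kappa$ of AG is unavoidable for penalized likelihood, for the Lasso, and for any average of their fitted natural parameters. Any improvement in $\kappa$ therefore has to leave the column space of $X$, as $\hth$ does.

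\subsection{Adaptive minimaxity}
Theorems \ref{upper} and \ref{lowdesign} together cover the multicollinear case.

\begin{corollary}\label{cor}
Fix a family satisfying Assumption (A), with $0$ in the interior of $\Theta$. Uniformly over all $n$, $p$, designs and $1\le k\le r$, we have $\cR_k\asymp d_k$ and
$$
\E\,KL(\theta,\hth)\le\min_{1\le k\le r}\left\{(1+\varepsilon)\,KL(\theta,T_k)+C\,\cR_k\right\}\qquad\text{for all }\theta\in\Theta^n .
$$
The constants depend only on $\varepsilon$, the family and $\Theta$. In particular, $\hth$ attains the minimax rate over all $T_k$ simultaneously.
\end{corollary}

\noindent{\bf Remark 1.} The pilot $\widehat s$ has the form $X\widehat\beta$. By Lemma \ref{sieve}, inequality (\ref{pilotbound}) and Jensen's inequality, it also attains the rate $d_k$ over every $T_k$. Its constants have a worse dependence on $\kappa$.

\medskip\noindent{\bf Remark 2.} Some questions are not settled here. A factor $\ln^2(e\kappa)$ separates Theorem \ref{upper} from part 1 of Theorem \ref{lowkappa}, and the dependence on $\kappa$ is shown to be optimal only in the worst case over families and designs. The constant $C_\varepsilon$ diverges as $\varepsilon\to0$. Like the estimator of AG, ours requires an exhaustive search.

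\subsection{Example: logistic regression}
Let $Y_i$ be Bernoulli, with logits bounded in absolute value by $C_0$. Then $\kappa=\cosh^2(C_0/2)\le e^{C_0}$ and $\omega\le1+C_0$, so that
$$
\E\,KL(\theta,\hth)\le\min_k\left\{(1+\varepsilon)\,KL(\theta,T_k)+C_\varepsilon(1+C_0)^3d_k\right\}.
$$
The remainder of AG in this case is of order $e^{C_0}\min(k\ln(ep/k),r)$.

\section{Possible extensions}
\subsection{Structural constraints}
The proof of Theorem \ref{upper} uses only that the $T_k$ are nested closed subsets of $\Theta^n$. The proof of Theorem \ref{lowdesign} uses only that $T_k$ is star-shaped about $0$ and contains the $k$-sparse segment exhibited there. Both theorems and Corollary \ref{cor} therefore hold when $T_k$ is the union of an arbitrary collection of admissible models of size at most $k$, increasing with $k$, provided $T_k\ne\{0\}$. This includes ordered, hierarchical and group selection.

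\subsection{Aggregation}
Given $M\ge2$ vectors in $\Theta^n$, one may omit the pilot and start from uniform weights. Inequality (\ref{seq}) below then gives an oracle inequality with leading constant $1+\varepsilon$ and remainder $C_\varepsilon\,\omega\ln(e\kappa)\ln M$. The proof of part 1 of Theorem \ref{lowkappa} shows that a remainder of order $\sqrt\kappa\ln M$ can be necessary.

\section*{Appendix}
Whenever an inequality below requires $R$ to be large, it holds once $C_*$ exceeds a bound that depends only on $\gamma$. In particular, since $1/\lambda\le200\sqrt\kappa R^2/\gamma$, we may assume that
\begin{equation}\label{large}
10^3\kappa\,e^{-R^2/128}\le\gamma\lambda .
\end{equation}

We start with some facts about one observation. For $x,x'\in\Theta$, integration of $b''$ gives
\begin{equation}\label{quad}
\frac{(x-x')^2}{2\kappa}\le K(x,x')\le\frac{(x-x')^2}2,\qquad K(x,x')\ge\frac{(b'(x)-b'(x'))^2}2 .
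\end{equation}
The last inequality follows by inserting the factor $b''(y)\le1$ in $K(x,x')=\int_x^{x'}(b'(y)-b'(x))\,dy$. By convexity, $K(x,x')\le|x-x'|\,|b'(x)-b'(x')|$. Consequently,
\begin{equation}\label{dist}
\begin{gathered}
K(x,x')\ge\dist(x,x')^2/8,\qquad\dist(x,x')\le2|x-x'|,\\
\dist(x,x')\le v\ \text{ and }\ v\ge1\quad\Longrightarrow\quad|x-x'|\le\omega v\ \text{ and }\ K(x,x')\le\omega v^2 .
\end{gathered}
\end{equation}

In Lemmas \ref{one} and \ref{step}, $\theta\in\Theta$ is a scalar and $Y\sim f_\theta$. We write $f_x=f_x(Y)$, $\xi=Y-b'(\theta)$ and $N=N_\theta$. Note that
\begin{equation}\label{mgf}
\ln(f_x/f_\theta)=\xi(x-\theta)-K(\theta,x),\qquad\ln\E e^{h\xi}=K(\theta,\theta+h)\le h^2/2\quad(h\in\RR).
\end{equation}

\begin{lemma}\label{one}
\begin{enumerate}
\item[(i)] $\E e^{N^2/16}\le5$, and hence $\E\,e^{N^2/32}{\bf 1}\{N>v\}\le5e^{-v^2/32}$ for $v\ge0$.
\item[(ii)] If $N>R$ and $x\in I(\theta,4N)$, then $\lambda K(\theta,x)$ and $\lambda|\ln(f_x/f_\theta)|$ are at most $N^2/128$.
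\item[(iii)] If $x\in I(\theta,8R)$, then $\lambda K(\theta,x)\le\gamma$ and
$$
\E(f_x/f_\theta)^\lambda\le1-(1-2\gamma)\lambda K(\theta,x),\qquad\E(f_\theta/f_x)^\lambda\le e^{(1+\gamma)\lambda K(\theta,x)}.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $z\in\Theta$ and $z>\theta$, then $Z\ge z$ implies $Y\ge b'(z)$. By Chernoff's bound this has probability at most $e^{-K(z,\theta)}$. The same argument applies on the left. With (\ref{dist}) and (\ref{mgf}) we get $P(N\ge v)\le4e^{-v^2/8}$, and integration gives the claim.

(ii) By (\ref{dist}) and (\ref{mgf}), both quantities are at most $20\lambda\omega N^2\le N^2/R^2$.

(iii) We use a self-concordance argument in the manner of Bach (2010) and Liu {\em et al.} (2024). The bound in (\ref{mgf}) holds at every real parameter, and $b'''$ is the third central moment. Hence, on all of $\RR$,
$$
|b'''|\le R\,b''+\E|\xi|^3{\bf 1}\{|\xi|>R\}\le R\,(b''+1/\kappa).
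$$
So $\ln(b''+1/\kappa)$ is $R$-Lipschitz. Since $b''(\theta)\ge1/\kappa$, it follows that
$$
b''(\theta)/2\le b''(\theta+h)\le3b''(\theta)\qquad\text{for }|h|\le1/(4R).
$$
Put $\Delta=x-\theta$. Then $|\Delta|\le8\omega R$ and $\lambda|\Delta|\le1/(4R)$, so $K(\theta,\theta\pm\lambda\Delta)\le\frac32b''(\theta)\lambda^2\Delta^2$. By convexity of $K(\theta,\cdot)$,
$$
K(\theta,x)\ge\frac{b''(\theta)}4|\Delta|\min\left(|\Delta|,\frac1{4R}\right)\ge\frac{b''(\theta)\Delta^2}{128\,\omega R^2}.
$$
Therefore $K(\theta,\theta\pm\lambda\Delta)\le\gamma\lambda K(\theta,x)$, and (\ref{mgf}) gives
$$
\ln\E(f_x/f_\theta)^{\pm\lambda}\le(\gamma\mp1)\lambda K(\theta,x).
$$
Finally, $\lambda K(\theta,x)\le64\lambda\omega R^2\le\gamma$, and $e^{-(1-\gamma)y}\le1-(1-2\gamma)y$ for $0\le y\le\gamma$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{step}
For every discrete distribution $w$ on $\Theta$, every atom $s$ of $w$ and every $\theta\in\Theta$, the one-step rule satisfies
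$$
\E\left[\left(e^{(1-3\gamma)\lambda K(\theta,\hth)}\;\frac{\int u\,dw}{u(s)}\right)^{1/3}\right]\le e^{(1+\gamma)\lambda K(\theta,s)/3}.
$$
\end{lemma}

\begin{proof}
For a positive random variable $\nu$, chosen below, put
$$
E_1=\E e^{(1-3\gamma)\lambda K(\theta,\hth)},\qquad E_2=\E\frac{\int u\,dw}\nu,\qquad E_3=\E\frac\nu{u(s)}.
$$
By H\"older's inequality it suffices to prove
\begin{equation}\label{goal}
E_1E_2E_3\le e^{(1+\gamma)\lambda K(\theta,s)}.
\end{equation}

In the first two cases below we find a number $\bar K$, with $0\le\lambda\bar K\le\gamma$, such that
\begin{equation}\label{three}
E_1\le e^{(1-3\gamma)\lambda\bar K}+\zeta,\qquad E_2\le e^{-(1-2\gamma)\lambda\bar K}+\zeta,\qquad E_3\le e^{(1+\gamma)\lambda K(\theta,s)}+\zeta,
\end{equation}
where $\zeta=160\kappa e^{-R^2/128}\bar K$. Each of the three exponentials is at least $1/2$, and $6\zeta\le\gamma\lambda\bar K$ by (\ref{large}). Hence (\ref{three}) implies (\ref{goal}).

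We also use the following observation. Mass at least $\pi/2$ of $w$ lies beyond $m+1$ or below $m-1$, say beyond $m+1$. Mass at least $1/2$ lies in $(-\infty,m]$. The point $\theta$ is at Euclidean distance at least $1/2$ from one of these two groups. This remains true after clipping to $I(\theta,2R)$. After clipping to $I(m,4R)$ the two groups are still on the same sides of $m+1$ and $m$. In both cases the reason is that, by (\ref{dist}), a point moved by the clipping ends at Euclidean distance at least $R$ from the center. So, by (\ref{quad}), for either clipping $t^\circ$ of $t$,
\begin{equation}\label{spread}
\int K(\theta,t^\circ)\,dw(t)\ge\frac\pi{16\kappa}.
\end{equation}

\medskip\noindent{\sc Case 1.} $\rho\le R$.

Take $\nu=f_\theta^\lambda$ and $\bar K=\int K(\theta,[t]_{\theta,2R})\,dw(t)$. On the event $N\le R$,
$$
\{\theta,Z\}\subset I(Z,R)\subset I(\theta,2R)\subset I(Z,3R)\subset I(\theta,4R).
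$$
The function $K(\theta,\cdot)$ is convex with its minimum at $\theta$, and $x\mapsto f_x$ is unimodal on $\Theta$ with mode $Z$. On this event we therefore have
$$
K(\theta,\hth)\le\bar K,\qquad f_{[t]_{\theta,4R}}^\lambda\le u(t)\le f_{[t]_{\theta,2R}}^\lambda .
$$
The clipped points in these bounds are deterministic, and $K(\theta,[s]_{\theta,4R})\le K(\theta,s)$. By Lemma \ref{one}(iii), this event contributes at most the three exponentials in (\ref{three}).

On the event $N>R$, all points used in (\ref{rule1}) lie in $I(\theta,4N)$. By Lemma \ref{one}(i) and (ii), this event contributes at most $5e^{-R^2/32}$ to each $E_j$. Since $\pi\ge e^{-R^2/64}$, (\ref{spread}) shows that this is at most $\zeta$.

\medskip
In the remaining cases $\rho>R$, and we write $\delta=\dist(\theta,m)$. From (\ref{dist}),
\begin{equation}\label{ubounds}
|\ln u_0(t)|\le\frac{|Y^*|}R+1\ \text{ for all }t,\qquad|\ln u(t)|\le\lambda(|Y^*|+1)\ \text{ if }|t-m|\le1 .
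\end{equation}
If $\pi>0$, then $u(t)\le\exp(5\rho/R+1+\rho^2/256)\le\pi^{-1/2}$ for all $t$. Hence, for all $\pi$,
\begin{equation}\label{outmass}
\int_{|t-m|>1}u\,dw\le\sqrt\pi\le e^{-R^2/128}\le\lambda .
\end{equation}
On the event $N\le\rho$, the interval $I(Z,\rho)$ contains $\theta$, so $\hth$ lies between $\theta$ and $\bar m$. On the event $N>\rho$ we have $\dist(\hth,\theta)\le2N$. By Lemma \ref{one}(i) and (ii), the latter event contributes at most $5e^{-\rho^2/32}=5\pi^2$ to $E_1$. Thus
\begin{equation}\label{E1}
E_1\le e^{(1-3\gamma)\lambda K(\theta,\bar m)}+5\pi^2 .
\end{equation}

\medskip\noindent{\sc Case 2.} $\rho>R$ and $\delta\le4R$.

Take $\nu=(f_\theta/f_m)^\lambda$ and $\bar K=\int K(\theta,\bar t)\,dw(t)$. All $\bar t$ lie in $I(\theta,8R)$. Also $K(\theta,\bar m)\le\bar K$ by convexity, and $K(\theta,\bar s)\le K(\theta,s)$ because $\theta\in I(m,4R)$.

On the event $N\le\rho$ we have $|Y-b'(m)|\le5\rho$, so $u_0(t)/\nu=(f_{\bar t}/f_\theta)^\lambda$. On the event $N>R$ we have $|Y^*|\le5N$, so (\ref{ubounds}) and Lemma \ref{one}(ii) give
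\begin{equation}\label{crude}
|\ln(u_0(t)/\nu)|\le N^2/64 .
\end{equation}
By (\ref{E1}) and Lemma \ref{one}, the bounds (\ref{three}) therefore hold with $u_0$ in place of $u$ and $5\pi^2$ in place of $\zeta$.

Passing from $u_0$ to $u$ can only decrease $E_3$. We bound the increase in $E_2$ in two ways.
\begin{itemize}
\item Let $\delta\le R$. Then $N_m\le N+R$, so $B>0$ implies $N>R$ and $B\le N^2/64$. By (\ref{crude}) and Lemma \ref{one}(i), the increase is at most $5\pi e^{-R^2/32}$. The total error is at most $10\pi e^{-R^2/64}$, which is at most $\zeta$ by (\ref{spread}).
\item Let $\delta>R$. By (\ref{outmass}), the increase is at most $e^{-R^2/128}\,\E\nu^{-1}\le e^{-R^2/128}$. At least half of the mass of $w$ lies at $m$ or beyond $m$ as seen from $\theta$. Hence $\bar K\ge K(\theta,m)/2\ge R^2/16\ge1$, and the total error is again at most $\zeta$.
\end{itemize}

\medskip\noindent{\sc Case 3.} $\rho>R$ and $\delta>4R$.

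Take $\nu=1$ and put $h=\min(\delta,\rho)$, so that $h>R$. We have $|Y^*|\le5h+N$. Also $\E e^{\lambda N}\le(\E e^N)^\lambda\le e^{6\lambda}$, because $N\le4+N^2/16$. By (\ref{ubounds}) and (\ref{outmass}),
$$
E_2\le\E e^{\lambda(5h+N+2)}\le e^{6\lambda h}.
$$
Furthermore, $|\bar m-m|\le1+4\omega R\pi\le2$.

Suppose first that $s$ is not outlying. Then (\ref{ubounds}) gives $E_3\le e^{6\lambda h}$. On $[m-2,m+2]$ the derivative of $K(\theta,\cdot)$ is at most $\delta+2$ in absolute value. Hence $K(\theta,\bar m)\le K(\theta,s)+3(\delta+2)$, and (\ref{E1}) gives $E_1\le e^{\lambda(K(\theta,s)+4\delta)}$. Therefore
$$
E_1E_2E_3\le e^{\lambda(K(\theta,s)+16\delta)}.
$$
Since $K(\theta,s)\ge(\delta-2)^2/8\ge16\delta/\gamma$ for large $R$, (\ref{goal}) follows.

Suppose now that $s$ is outlying. On the event $N\le\rho$ we have $\dist(\hth,\theta)\le\min(\delta+4,2\rho)\le2h$. By (\ref{dist}),
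$$
E_1\le e^{h^2/R^2}+5\pi^2\le2e^{h^2/R^2}.
$$
If $N\le h/2$, then $N_m\ge\delta/2>2R$, and so $B\ge h^2/1024$. Hence, in all cases, $B\ge h^2/1024-N^2/256$. By (\ref{ubounds}) and Lemma \ref{one}(i),
$$
E_3\le\E\exp\left\{1+\frac{5h+N}R+\frac{N^2}{256}-\frac{h^2}{1024}\right\}\le e^{h-h^2/1024}.
$$
Thus $E_1E_2E_3\le2\exp(h^2/R^2+7h-h^2/1024)$. This is at most $1$, because $h>R$ and $R$ is large.
\end{proof}

From now on $\theta\in\Theta^n$ is again a vector.

\begin{lemma}\label{sieve}
\begin{enumerate}
\item[(i)] $\sum_{s\in\cS}e^{-\Gamma(z,s)}\le1$ for every $z\in\RR^n$.
\item[(ii)] For every $k$ and $t\in T_k$ there is an $s\in\cS$ with $d(s)\le d_k$ and
$$
KL(\theta,s)\le(1+\gamma)KL(\theta,t)+d_k/\gamma .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix one of the sets $S_k$ and write $d=d_k$. A ball of radius $4\sqrt d$ contains at most $e^d$ points of $S_k$. For $\sigma\ge\sqrt d$, the part of $T_k$ in a ball of radius $4\sigma$ is covered by at most $e^d$ balls of radius $\sigma$. By induction, a ball of radius $4^j\sqrt d$ contains at most $e^{jd}$ points of $S_k$, for every $j\ge1$. Since $2j+1-\alpha16^j\le\ln(1/\alpha)$,
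$$
\sum_{s\in S_k}e^{-\alpha\|s-z\|^2}\le e^d+\sum_{j\ge1}e^{d(j+1-\alpha16^j)}\le e^d+\alpha^{-d}\le e^{(J-1)d}.
$$
The retained $d_k$ are distinct positive integers, and $\sum_{d\ge1}e^{-d}\le1$.

(ii) Let $k'$ be the largest index with $d_{k'}=d_k$. Then $t\in T_{k'}$, so some $s\in S_{k'}$ satisfies $\|s-t\|^2\le d_k$. By (\ref{quad}),
\begin{align*}
KL(\theta,s)&=KL(\theta,t)+\langle b'(t)-b'(\theta),s-t\rangle+KL(t,s)\\
&\le KL(\theta,t)+\sqrt{2d_k\,KL(\theta,t)}+d_k/2 ,
\end{align*}
and the claim follows from the arithmetic-geometric mean inequality.
\end{proof}

\subsection*{Proof of Theorem \ref{upper}}
Fix $s\in\cS$ and write $A=KL(\theta,s)$.

\medskip\noindent{\em Step 1.} Run the sequential procedure from a deterministic $w_0$ with $w_0(s)>0$, and call the result $\widetilde\theta$. Then $w_{i-1}$ depends only on $Y_1,\ldots,Y_{i-1}$, and Lemma \ref{step} applies conditionally at each step. The ratio that appears in it equals $w_{i-1}(s)/w_i(s)$. The product of these ratios is $w_0(s)/w_n(s)\ge w_0(s)$. Hence
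\begin{equation}\label{seq}
\E\exp\left\{\frac\lambda3\left[(1-3\gamma)KL(\theta,\widetilde\theta)-(1+\gamma)A\right]\right\}\le w_0(s)^{-1/3}.
\end{equation}

\medskip\noindent{\em Step 2.} We next control the pilot. For $z\in\cS$, (\ref{quad}) gives $\|z-s\|^2\le4\kappa(A+KL(\theta,z))$. Since $\eta\le1/(4\kappa)$, (\ref{mgf}) yields
\begin{align*}
\ln\E e^{\eta(\ell(z)-\ell(s))}&\le\eta A-\eta KL(\theta,z)+\frac{\eta^2}2\|z-s\|^2\\
&\le2\eta A-\frac\eta2KL(\theta,z)\le2\eta A-2\alpha\|z-\theta\|^2 .
\end{align*}
By (\ref{pilot}),
$$
e^{\Gamma(\theta,\widehat s)}\le\sum_{z\in\cS}\exp\left\{\Gamma(\theta,z)+\eta(\ell(z)-\ell(s))-2Jd(z)+2Jd(s)\right\}.
$$
Taking expectations and using Lemma \ref{sieve}(i), we obtain
\begin{equation}\label{pilotbound}
\E e^{\Gamma(\theta,\widehat s)}\le e^{2\eta A+2Jd(s)}.
\end{equation}

\medskip\noindent{\em Step 3.} The initial weights of $\hth$ depend on the data, and we remove this dependence by a union bound. For $z\in\cS$, let $W_z$ be the exponent in (\ref{seq}) for the procedure started from $w_0\propto e^{-\Gamma(z,\cdot)}$. By Lemma \ref{sieve}(i), $w_0(s)\ge e^{-\Gamma(z,s)}$. Also $\Gamma(z,s)\le2\Gamma(\theta,s)+2\Gamma(\theta,z)$. Thus (\ref{seq}) gives $\E e^{W_z}\le e^{\Gamma(\theta,s)+\Gamma(\theta,z)}$, and so
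$$
\E e^{W_{\widehat s}-2\Gamma(\theta,\widehat s)}\le\sum_{z\in\cS}e^{\Gamma(\theta,s)-\Gamma(\theta,z)}\le e^{\Gamma(\theta,s)}\le e^{2\eta A+2Jd(s)}.
$$
The last step uses $\alpha\|s-\theta\|^2\le\eta A/4$. Combining this with (\ref{pilotbound}) by H\"older's inequality, with exponents $3$ and $3/2$, we get $\E e^{W_{\widehat s}/3}\le e^{2\eta A+2Jd(s)}$. Since $18\eta\le\gamma\lambda$, it follows that
\begin{equation}\label{final}
\E\exp\left\{\frac\lambda9\left[(1-3\gamma)KL(\theta,\hth)-(1+2\gamma)A\right]\right\}\le e^{2Jd(s)}.
\end{equation}

\medskip\noindent{\em Step 4.} Choose $k$ to attain the minimum in (\ref{oracle}), choose $t\in T_k$ to attain $KL(\theta,T_k)$, and take $s$ from Lemma \ref{sieve}(ii). We have
$$
\frac{(1+2\gamma)(1+\gamma)}{1-3\gamma}\le1+\varepsilon,\qquad\frac1\lambda\le C'_\varepsilon\,\omega\ln(e\kappa),\qquad J\le C'_\varepsilon\ln(e\kappa),
$$
where $C'_\varepsilon$ depends only on $\varepsilon$. Jensen's inequality applied to (\ref{final}) gives (\ref{oracle}), and Markov's inequality gives the deviation bound. \qed

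\subsection*{Proof of Theorem \ref{lowdesign}}
Projecting an estimator on $\Theta^n$ does not increase its loss, so we may use (\ref{quad}). Suppose that $T_k$ contains $M\ge3$ points that are $\sigma$-separated and lie in a ball of radius $4\sigma$, where $64\sigma^2\le\ln M$. By (\ref{mgf}), the divergence from each of them to the center is at most $8\sigma^2\le(\ln M)/8$. By Fano's inequality, every test among them errs with average probability at least $1-1/8-\ln2/\ln3>1/5$. Hence $\cR_k\ge\sigma^2/(40\kappa)$.

\medskip\noindent{\sc Case 1.} $d_k\ge2$.

By minimality of $d_k$, for some $\sigma'\ge\sqrt{d_k-1}$ there are $M>e^{d_k-1}$ points of $T_k$ that are $\sigma'$-separated in a ball of radius $4\sigma'$. The set $T_k$ is star-shaped about $0$. Scaling these points towards $0$ gives the required configuration with $\sigma=\sqrt{d_k-1}/8$.

\medskip\noindent{\sc Case 2.} $d_k=1$.

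Let $v$ be a nonzero column of $X$ scaled to unit length, and let $\sigma=\min(\theta_0,1/8)$. The segment from $-\sigma v$ to $\sigma v$ lies in $T_k$. Take the three points $0$ and $\pm\sigma v$. \qed

\subsection*{Proof of Theorem \ref{lowkappa}}
Let $L=1/(\kappa-1)$ and $D\ge4$. Let $V$ take the values $-1,0,1$ with probabilities proportional to $e^{-D},1,e^{-D}$. Consider the natural exponential family generated by the sum of $V$ and an independent $N(0,L)$ variable. It has $a=1$ and
$$
b(x)=\frac{Lx^2}2+b_V(x),\qquad b_V(x)=\ln\frac{1+2e^{-D}\cosh x}{1+2e^{-D}}.
$$
Since $L\le b''\le1+L$, Assumption (A) holds on $\RR$ with ratio $\kappa$. We leave this family in its original units, which affects no divergence.

Under the parameter $x$, the observation is the sum of the tilted variable $V$ and an independent $N(Lx,L)$ variable. If $|x|\le D$, then $V=0$ with probability at least $1/3$. Moreover, $b_V'(D)\ge0.4$ and $b_V(D)\le\ln2$. Hence, for all $x\le0$,
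\begin{equation}\label{sign}
K(-D,-x)=K(D,x)\ge K(D,0)\ge0.4D-\ln2\ge D/5 .
\end{equation}
Below, $\Phi$ is the standard normal distribution function.

\medskip\noindent{\em Part 1.} Take $D=\sqrt{\kappa-1}$, $q=1+\lfloor\log_2(p/k)\rfloor$ and $n=kq$. Let $X$ be block diagonal with $k$ blocks, where the columns of each block are the $2^{q-1}$ vectors of $\{-1,1\}^q$ with first entry $1$. Repeat columns, if necessary, to reach $p$. Then $T_k\supseteq\{-D,D\}^n$.

Put the uniform prior on this cube. Keeping only the components with $V=0$, we find
$$
\int\min(f_D,f_{-D})\ge\tfrac23\Phi(-1)>\tfrac1{10}.
$$
Every estimator therefore misses the sign of each coordinate with probability at least $1/20$. By (\ref{sign}), $\cR_k\ge nD/100$. Since $q\ge\frac12\ln(ep/k)$, the first inequality follows. The second follows from (\ref{dim}).

\medskip\noindent{\em Part 2.} Take $X=(1,-1)^t$ and $D=(\kappa-1)/(800C)$. Consider
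$$
\theta^{(1)}=(D,\;D-\ln D),\qquad\theta^{(2)}=(D-\ln D,\;D).
$$
Under each of them, both discrete components vanish with probability at least $1/9$. The standardized distance between the normal components is $\sqrt{2L}\ln D\le\sqrt2$. The integral of the minimum of the two joint densities is therefore at least $\frac29\Phi(-1/\sqrt2)>1/20$.

Consequently, either $\widehat\beta\le0$ with probability at least $1/40$ under $\theta^{(1)}$, or $\widehat\beta>0$ with probability at least $1/40$ under $\theta^{(2)}$. By (\ref{sign}), the risk of $X\widehat\beta$ is at least $D/200$ at one of the two points.

On the other hand, take $\beta=D$ for $\theta^{(1)}$ and $\beta=-D$ for $\theta^{(2)}$. Since $b_V\ge0$, $b_V(-D)\le\ln3$ and $b_V'(D-\ln D)\le1/D$,
$$
KL(\theta^{(j)},T_1)\le K(D-\ln D,-D)\le2LD^2+\ln3+2\le\frac D{400C}+4 .
$$
The supremum in the theorem is thus at least $D/400-4C$. This exceeds $c\kappa/C$ for all sufficiently large $\kappa$. \qed

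\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abramovich, F. \& Grinshtein, V. (2016). Model selection and minimax estimation in generalized linear models. {\em IEEE Trans. Inform. Theory} {\bf 62}; arXiv:1409.8491.

Audibert, J.-Y. (2009). Fast learning rates in statistical inference through aggregation. {\em Ann. Statist.} {\bf 37}.

Bach, F. (2010). Self-concordant analysis for logistic regression. {\em Electron. J. Statist.} {\bf 4}.

Barron, A. \& Cover, T. (1991). Minimum complexity density estimation. {\em IEEE Trans. Inform. Theory} {\bf 37}.

Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 42}.

Birg\'e, L. \& Massart, P. (2001). Gaussian model selection. {\em J. Eur. Math. Soc.} {\bf 3}.

Catoni, O. (2004). {\em Statistical Learning Theory and Stochastic Optimization}. Springer.

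Catoni, O. (2007). {\em PAC-Bayesian Supervised Classification}. IMS Lecture Notes {\bf 56}.

Chen, J. (2022). Estimating a regression function in exponential families by model selection. arXiv:2203.06656.

Efron, B. \& Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. {\em J. Amer. Statist. Assoc.} {\bf 66}.

Foster, D., Kale, S., Luo, H., Mohri, M. \& Sridharan, K. (2018). Logistic regression: the importance of being improper. {\em Proc. COLT}.

Goldberg, P. \& Jerrum, M. (1995). Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. {\em Machine Learning} {\bf 18}.

Hazan, E., Koren, T. \& Levy, K. (2014). Logistic regression: tight bounds for stochastic and online optimization. {\em Proc. COLT}.

Juditsky, A., Rigollet, P. \& Tsybakov, A. (2008). Learning by mirror averaging. {\em Ann. Statist.} {\bf 36}.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. {\em Ann. Statist.} {\bf 1}.

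Li, Y., Yi, G. \& Neykov, M. (2025). Minimaxity and efficiency in exponential family regression: from star-shaped to convex constraints. arXiv:2503.10794.

Liu, S., Ayoub, A., Sentenac, F., Tan, X. \& Szepesv\'ari, C. (2024). Almost free: self-concordance in natural exponential families and an application to bandits. arXiv:2410.01112.

Mourtada, J. \& Ga\"iffas, S. (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. {\em J. Mach. Learn. Res.} {\bf 23}.

Prasadan, A. \& Neykov, M. (2024). Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints. arXiv:2412.03832.

Qian, J., Rakhlin, A. \& Zhivotovskiy, N. (2024). Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621.

Rigollet, P. (2012). Kullback-Leibler aggregation and misspecified generalized linear models. {\em Ann. Statist.} {\bf 40}.

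Rigollet, P. \& Tsybakov, A. (2011). Exponential screening and optimal rates of sparse estimation. {\em Ann. Statist.} {\bf 39}.

van de Geer, S. (2008). High-dimensional generalized linear models and the Lasso. {\em Ann. Statist.} {\bf 36}.

Yang, Y. \& Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. {\em Ann. Statist.} {\bf 27}.
\par}

\end{document}
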